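\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,framed,enumitem}
\setenumerate{label=(\alph*)}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dom}{\mathbb D}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Do}{\mathbf D}
\newcommand{\Fo}{\mathbf F}
\newcommand{\Go}{\mathbf G}
\newcommand{\Ko}{\mathbf K}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\So}{\mathbf S}
\newcommand{\Uo}{\mathbf U}
\newcommand{\Vo}{\mathbf V}
\newcommand{\Wo}{\mathbf W}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ran}{\operatorname{ran}}
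\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Saturation of operator-adapted thresholding in redundant frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-thresholding in a diagonal frame decomposition (DFD) recovers signals with finitely many nonzero frame coefficients at the linear rate $O(\delta)$. We ask whether the standard redundant frames achieve this rate for any nonzero signal, and we find that they do not. We determine the best rate that does occur, allowing arbitrary weights and arbitrary a-priori or a-posteriori parameter choices. For the Radon transform it is $\delta^{4/5}$ for B-spline framelets of every order $N\ge2$, and $\delta^{1-1/(4\nu)}$ for a standard class of compactly supported shearlets with $\nu$ vanishing moments. With curvelets or band-limited shearlets, some nonzero compactly supported signal is recovered at the rate $\delta\,\Omega(\log(1/\delta))^{1/2}$ if and only if $\int^\infty dt/\Omega(t)<\infty$. For a general compactly supported wavelet frame, the optimal exponent is given by the order of a zero of one analytic function. It equals one exactly if the scaling function is not redundant.
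\end{abstract}

\section{Introduction}

We study the recovery of an unknown $x$ from noisy data
\begin{equation}\label{eq:ip}
 y=\Ao x+z\,,\qquad \norm z\le\delta\,,
\end{equation}
where $\Ao\colon\dom(\Ao)\subseteq\X\to\Y$ is a closed, densely defined linear operator between real or complex Hilbert spaces. If the inverse of $\Ao$ is unbounded, then \eqref{eq:ip} needs regularization, and methods are compared by the rate at which their error vanishes as $\delta\to0$, cf.\ \cite{EHN}.

Frikel and Haltmeier \cite{FH} analyzed a non-iterative method for operators with a diagonal frame decomposition (DFD), that is, a relation $\Ao^*v_\la=\kappa_\la u_\la$ between two frames. This concept extends the wavelet-vaguelette decomposition \cite{Do} and the curvelet and shearlet decompositions of the Radon transform \cite{CD02,CEGL}. Their estimator is the following, where we take $(\bar u_\la)_\la$ to be the canonical dual frame of $(u_\la)_\la$.

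\begin{definition}[DFD thresholding]
Let $\soft(c,t)\coloneqq\sign(c)\max\{0,\abs c-t\}$. For weights $d_\la>0$ and a parameter $\al>0$ set
\begin{equation}\label{eq:dfd}
 \Bo^{\rm DFD}_\al(y)\coloneqq\sum_{\la\in\La}
 \soft\bigl(\kappa_\la^{-1}\inner y{v_\la},\,\al d_\la\kappa_\la^{-2}\bigr)\,\bar u_\la\,.
\end{equation}
\end{definition}

By \cite[Theorem 4.4]{FH}, the error of \eqref{eq:dfd} is $O(\delta)$ if $x$ is \emph{sparse}, meaning that only finitely many coefficients $\inner x{u_\la}$ are nonzero. For a basis, sparse signals are dense. The coefficients in a redundant frame obey linear constraints, and there may be no sparse signal other than zero. Even that would not tell us how fast \eqref{eq:dfd} can converge, because coefficient errors may cancel in a redundant synthesis. We therefore ask:
\begin{quote}
\emph{For a given frame, what is the fastest rate at which DFD thresholding recovers any nonzero signal?}
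\end{quote}
For quadratic Tikhonov regularization the corresponding answer is the classical saturation rate $\delta^{2/3}$ \cite{Gr,Ne}.

We answer the question for wavelet, shearlet and curvelet frames and operators that smooth by $a>0$ derivatives. For the Radon transform on the unit disc ($a=1/2$) the results are as follows.
\begin{itemize}
\item A compactly supported wavelet frame, tight or not, whose scaling function lies in the closed span of the other elements has no nonzero sparse signal. Its optimal exponent is $r/(r+1/2)$ for an explicit even integer $r$ (Theorem~\ref{thm:wav}). For B-spline framelets the best rate is $\delta^{4/5}$.
\item For compactly supported shearlets whose generator is a $\nu$-th difference along the sampling grid, the best rate is $\delta^{1-1/(4\nu)}$ (Theorem~\ref{thm:shear}).
\item For curvelets and band-limited shearlets, the possible rates are characterized by an integral test (Theorem~\ref{thm:band}). For example, the rate $\delta(\log\frac1\delta)^{1/2}(\log\log\frac1\delta)^p$ occurs if and only if $p>1/2$.
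\end{itemize}
The lower bounds hold for every nonzero signal, even if the weights are tailored to it and $\al$ is chosen from both the data and the signal. They also separate the three variants of sparse regularization considered in \cite{FH}. With spline framelets, $\ell^1$-synthesis regularization converges linearly on a dense set, DFD thresholding stops at $\delta^{4/5}$, and $\ell^1$-analysis regularization always returns zero (Theorem~\ref{thm:three}).

Since \cite{FH}, linear DFD filters have been analyzed under source conditions \cite{EFLSH,HRW,Tr}, including order optimality over source sets for Riesz bases \cite{EFLSH,Tr}. For nonlinear filters, convergence and Bregman distance estimates are given in \cite{EH,ESH}. Converse results for variational $\ell^1$-regularization can be found in \cite{GHS,MH}, and the noise-free approximation order of truncated tight framelet expansions in \cite{DHRS}. We know of no earlier saturation theorem for DFD thresholding in a redundant frame. Our upper bounds also go beyond the source condition theory: for spline framelets and the Radon transform, the condition of \cite{EFLSH} only gives exponents below $2/3$ (Remark~\ref{rem:source}).

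\subsection*{Outline}

Section~\ref{sec:set} introduces the error measures and the multiscale setting. Section~\ref{sec:conv} shows that a small reconstruction error forces small fine-scale coefficients, apart from logarithmically many exceptions, and gives a complementary upper bound. Section~\ref{sec:sat} derives the saturation rates, and Section~\ref{sec:l1} compares them with $\ell^1$-regularization.

\section{The best possible error}\label{sec:set}

In this section we define the quantities to be estimated and the class of decompositions that we consider.

\subsection{Formal definitions}

\begin{definition}[DFD]
We call $(u_\la,v_\la,\kappa_\la)_{\la\in\La}$ a DFD for $\Ao$ if $(u_\la)_\la$ is a frame of $\X$, $(v_\la)_\la$ is a Bessel sequence in $\Y$, and $\Ao^*v_\la=\kappa_\la u_\la$ with $\kappa_\la>0$ for all $\la$.
\end{definition}

In \cite{FH}, a lower frame bound for $(v_\la)_\la$ is required as well; we never need it. We write $\Uo,\Vo$ for the synthesis operators, $\So\coloneqq\Uo\Uo^*$ and $s\coloneqq\norm\So$, so that $\bar u_\la=\So^{-1}u_\la$. The coefficients of the unknown $x$ are always denoted by $\xi_\la\coloneqq\inner x{u_\la}$. Constants $c,C>0$ may depend on the DFD and on $x$, but not on $\delta$ or on the estimator.

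\begin{definition}[Best possible errors]
A \emph{shrinkage estimator} is a map
\[
 \Bo(y)=\sum_\la w_\la(\abs{c_\la})\,c_\la\,\bar u_\la\,,\qquad c_\la=\kappa_\la^{-1}\inner y{v_\la}\,,
\]
with nondecreasing functions $w_\la\colon[0,\infty)\to[0,1]$. Its error counts as infinite if the coefficients of this series are not square summable. For $x\in\dom(\Ao)$ and $\delta>0$ let
\begin{align*}
 E_1(x,\delta)&\coloneqq\inf_{\Bo}\ \sup_{\norm{y-\Ao x}\le\delta}\norm{\Bo(y)-x}\,,\\
 E_2(x,\delta)&\coloneqq\inf_{(d_\la)}\ \sup_{\norm{y-\Ao x}\le\delta}\ \inf_{\al>0}\norm{\Bo_\al^{\rm DFD}(y)-x}\,,
\end{align*}
with infima over all shrinkage estimators and all positive weights, and let $E\coloneqq\min\{E_1,E_2\}$.
\end{definition}

Thus $E_1$ covers soft, hard, firm and garrote thresholding and all linear filters with factors in $[0,1]$, each tuned with knowledge of $x$ and $\delta$. The quantity $E_2$ covers \eqref{eq:dfd} with every a-posteriori parameter choice.

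\subsection{Multiscale decompositions}

Let $\X=L^2(\R^n)$ and let $\X_0$ be the subspace of functions supported in the unit ball $B_1$. We use the unitary Fourier transform, and $\Pi_\rho$ denotes the orthogonal projection onto the functions with spectrum in $\{\abs\omega\ge\rho\}$. We call a DFD \emph{multiscale of order $a>0$} if every index has a scale $j(\la)\in\{0,1,\dots\}$ and the following hold for some $b\ge1$ and $c_0,C_\Ao>0$.

\begin{framed}
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item\label{m1} $\dom(\Ao)$ contains $\X_0$ and $\ran\Pi_\rho$, and $\norm{\Ao\Pi_\rho}\le C_\Ao\rho^{-a}$, for all $\rho>0$.
\item\label{m2} $\kappa_\la=2^{-aj(\la)}$, and $\norm{\Pi_{2^{j(\la)}/b}\,u_\la}\ge c_0$ whenever $j(\la)\ge1$.
\item\label{m3} For every $J$, the map $x\mapsto(\xi_\la)_{j(\la)<J}$ is compact from $\X_0$ to $\ell^2$.
\end{enumerate}
\end{framed}

For $J\ge1$ and $\Theta\subseteq\La$ we put $\La_J\coloneqq\{\la\colon j(\la)\ge J\}$ and
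\[
 \So_Jx\coloneqq\sum_{\la\in\La_J}\xi_\la u_\la\,,\qquad
 T_J(x;\Theta)\coloneqq\sum_{\la\in\La_J\setminus\Theta}\abs{\xi_\la}^2\,,\qquad
 T_J(x)\coloneqq T_J(x;\emptyset)\,.
\]

\begin{example}[Radon transform]\label{ex:radon}
The Radon transform satisfies $\norm{\Ao h}^2=4\pi\int_{\R^2}\abs{\hat h}^2\abs\omega^{-1}d\omega$. On the domain where this integral is finite, it is closed and injective and fulfills \ref{m1} with $a=1/2$. Suppose that a frame satisfies
\begin{equation}\label{eq:bern}
 \Bigl\|\sum_{j(\la)=j}c_\la u_\la\Bigr\|_{H^1}\le C2^j\norm c_{\ell^2}\,.
\end{equation}
Split $h=\sum_{i\ge0}h_i$ into dyadic frequency bands. By \eqref{eq:bern} and duality, the scale-$j$ coefficients of $h_i$ have norm at most $C\min\{1,2^{j-i}\}\norm{h_i}$. Young's inequality gives
\[
 \sum_\la2^{-j(\la)}\abs{\inner h{u_\la}}^2
 \le C\sum_j\Bigl(\sum_i2^{-\abs{i-j}/2}\,2^{-i/2}\norm{h_i}\Bigr)^2\le C\norm{\Ao h}^2\,.
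\]
Hence $\inner{\Ao h}{v_\la}\coloneqq2^{-j(\la)/2}\inner h{u_\la}$ defines a Bessel sequence in $\overline{\ran\Ao}$, and we obtain a DFD. It is the one computed by filtered backprojection in \cite{FH}. Condition \eqref{eq:bern} holds for the band-limited frames considered below, for wavelet frames with compactly supported Lipschitz generators, and for shearlet frames whose generators have first derivatives that generate Bessel systems.
\end{example}

\section{Converse and direct estimates}\label{sec:conv}

The lower bounds have two parts. Stability forces an estimator to suppress fine scales. The resulting bias cannot cancel completely, because its inner product with $\So x$ is a sum of nonnegative terms.

\subsection{A-priori parameter choice}

\begin{lemma}[Converse estimate for shrinkage]\label{lem:apriori}
Consider any DFD and let $E_1(x,\delta)<\eps$. Let $\La'$ be the set of all $\la$ for which some $h\in\dom(\Ao)\setminus\{0\}$ satisfies
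\begin{equation}\label{eq:test}
 \delta\abs{\inner h{u_\la}}^2\ge4s\eps\norm{\Ao h}\norm h\,.
\end{equation}
Then $\sum_{\la\in\La'}\abs{\xi_\la}^2\le2s\eps\norm x$.
\end{lemma}

\begin{proof}
Choose $\Bo$ with worst-case error below $\eps$ and put $\varphi_\la(c)=w_\la(\abs c)c$. Then $\So\Bo(\Ao f)=\sum_\la\varphi_\la(\inner f{u_\la})u_\la$ for $f\in\dom(\Ao)$. For scalars $\xi,\eta$ and $w_\pm=w_\la(\abs{\xi\pm\eta})$ we have
\[
 \re\bigl[(\varphi_\la(\xi+\eta)-\varphi_\la(\xi-\eta))\bar\eta\bigr]
 =(w_+-w_-)\re(\xi\bar\eta)+(w_++w_-)\abs\eta^2\ge w_\la(\abs\xi)\abs\eta^2\,.
\]
Indeed, the first product is nonnegative by monotonicity, and $\max_\pm\abs{\xi\pm\eta}\ge\abs\xi$.

Let $\la\in\La'$. The DFD makes $\Ao$ injective, so we can scale $h$ to $\norm{\Ao h}=\delta$. Summing the scalar inequality over all indices and keeping one term yields
\[
 w_\la(\abs{\xi_\la})\abs{\inner h{u_\la}}^2
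 \le\re\inner{\So\Bo(\Ao x+\Ao h)-\So\Bo(\Ao x-\Ao h)}h\le2s\eps\norm h\,.
\]
By \eqref{eq:test}, $w_\la(\abs{\xi_\la})\le1/2$. The claim now follows from
\[
 \sum_{\la\in\La}\bigl(1-w_\la(\abs{\xi_\la})\bigr)\abs{\xi_\la}^2=\inner{\So(x-\Bo(\Ao x))}x\le s\eps\norm x\,.\qedhere
\]
\end{proof}

A first consequence is the converse of \cite[Theorem 4.4]{FH}.

\begin{theorem}[The linear rate characterizes sparsity]\label{thm:iff}
Let $\Ao$ be compact and $\inf_\la\norm{u_\la}>0$. Then $\liminf_{\delta\to0}E_1(x,\delta)/\delta<\infty$ if and only if $x$ is sparse.
\end{theorem}

\begin{proof}
If $x$ is sparse, take $w_\la=1$ where $\xi_\la\ne0$ and $w_\la=0$ elsewhere. This gives $E_1(x,\delta)\le C\delta$, for any DFD. Conversely, let $E_1(x,\delta_i)<L\delta_i$ with $\delta_i\to0$. A frame is weakly null, so $\norm{\Ao u_\la}\to0$ and all but finitely many $\la$ satisfy $\norm{u_\la}^3\ge4sL\norm{\Ao u_\la}$. For these indices, \eqref{eq:test} holds with $h=u_\la$, $\delta=\delta_i$ and $\eps=L\delta_i$ for every $i$. Hence $\xi_\la=0$.
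\end{proof}

\subsection{A-posteriori parameter choice}

If $\al$ depends on the data, the above proof fails, because a change in the bias may compensate the noise. We show by a counting argument that one parameter can do this in only logarithmically many directions. We use the restricted invertibility theorem of Bourgain and Tzafriri \cite{BT}: there is an absolute constant $c>0$ such that any $M$ unit vectors with Bessel bound $B$ contain at least $cM/B$ vectors $f_i$ that satisfy $\norm{\sum a_if_i}\ge c\norm a_{\ell^2}$ for all scalars $a_i$.

\begin{theorem}[Converse estimate]\label{thm:conv}
Consider a multiscale DFD, $x\in\dom(\Ao)$ and $\gamma>0$. There are $K,\eps_0>0$ with the following property. If $E(x,\delta)<\eps\le\eps_0$, $J\ge1$ and $2^{aJ}\ge K\eps/\delta$, then there is a set $\Theta\subseteq\La_J$ with
\[
 \abs\Theta\le\gamma\log(1/\eps)\qquad\text{and}\qquad T_J(x;\Theta)\le K\eps\,.
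\]
If $E_1(x,\delta)<\eps$, one can take $\Theta=\emptyset$.
\end{theorem}

\begin{proof}
Put $\Pi=\Pi_{2^J/b}$. By \ref{m1} and \ref{m2},
\begin{equation}\label{eq:Pi}
 \norm{\Ao\Pi}\le C_\Ao b^a\delta/(K\eps)\qquad\text{and}\qquad\norm{\Pi u_\la}\ge c_0\quad(\la\in\La_J)\,.
\end{equation}
For large $K$, the vector $h=\Pi u_\la$ therefore satisfies \eqref{eq:test} for each $\la\in\La_J$, and Lemma~\ref{lem:apriori} settles the case $E_1(x,\delta)<\eps$.

Now let $E_2(x,\delta)<\eps$ and fix weights that achieve this. Put $t_\la=d_\la\kappa_\la^{-2}$ and
\[
 \Fo_\al(f)\coloneqq\So\Bo_\al^{\rm DFD}(\Ao f)=\sum_\la\soft(\inner f{u_\la},\al t_\la)\,u_\la\,.
\]
The map $\Fo_\al$ has Lipschitz constant $s$. The vectors $\Pi u_\la$, $\la\in\La_J$, have Bessel bound $s$ and norms at least $c_0$. By \cite{BT} there is $c_1=c_1(c_0,s)>0$ such that every finite $\Theta_0\subseteq\La_J$ has a subset $\Theta_1$ with
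\begin{equation}\label{eq:BT}
 \abs{\Theta_1}\ge c_1\abs{\Theta_0}\qquad\text{and}\qquad
 \Bigl\|\sum_{\la\in\Theta_1}a_\la\Pi u_\la\Bigr\|\ge c_1\norm a_{\ell^2}\quad\text{for all }(a_\la)\,.
\end{equation}
Define $L$ by $\log(c_1^2L/(12s))=4/(c_1\gamma)$, and let $\eps_0=(1+\norm x+L)^{-1}$.

\emph{Step 1: The exceptional set.} Let $H=\{h\in\ran\Pi\colon\norm h\le L\eps\}$. If $K\ge C_\Ao b^aL$, then $\norm{\Ao h}\le\delta$ on $H$ by \eqref{eq:Pi}. So for each $h\in H$ there is $\al(h)>0$ with
\begin{equation}\label{eq:good}
 \norm{\Fo_{\al(h)}(x+h)-\So x}\le s\eps\,.
\end{equation}
It follows that $\norm{\So x-\Fo_{\al(h)}(x)}\le s(L+1)\eps$. Taking the inner product with $x$ gives
\[
 \sum_\la\abs{\xi_\la}\min\{\abs{\xi_\la},\al(h)t_\la\}\le s(L+1)\norm x\,\eps\,.
\]
By monotone convergence this also holds for $\al^*=\sup_H\al(h)\in(0,\infty]$ in place of $\al(h)$. Hence $\Theta\coloneqq\{\la\in\La_J\colon\abs{\xi_\la}>\al^*t_\la\}$ satisfies $T_J(x;\Theta)\le K\eps$ if $K\ge s(L+1)\norm x$. It remains to bound $\abs\Theta$.

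\emph{Step 2: Many perturbations.} Let $\Theta_0\subseteq\Theta$ be finite and nonempty, choose $\Theta_1$ as in \eqref{eq:BT}, and let $N=\abs{\Theta_1}$. Minimal norm interpolation gives a linear map $p\mapsto h_p$ from $\R^{\Theta_1}$ to $\ran\Pi$ with
\[
 \inner{h_p}{u_\la}=p_\la\sign(\xi_\la)\quad(\la\in\Theta_1)\,,\qquad\norm{h_p}\le\norm p/c_1\,.
\]
Let $P$ be a maximal subset of $\{p\ge0\colon\norm p\le c_1L\eps\}$ with mutual distances greater than $3s\eps/c_1$. Comparing volumes gives $\abs P\ge(c_1^2L/(6s))^N$. For $p\in P$ we have $h_p\in H$, and we write $\al_p=\al(h_p)$.

Soft-thresholding is monotone. For $\al\le\al^*$ and $\la\in\Theta_1$, it acts as a translation on the ray $\xi_\la+[0,\infty)\sign(\xi_\la)$. For $p,p'\in P$ this gives
\[
 \norm{p-p'}^2\le\re\inner{\Fo_\al(x+h_p)-\Fo_\al(x+h_{p'})}{h_{p-p'}}\,,
\]
and consequently
\begin{equation}\label{eq:sep}
 \norm{\Fo_\al(x+h_p)-\Fo_\al(x+h_{p'})}\ge c_1\norm{p-p'}>3s\eps\qquad(p\ne p')\,.
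\end{equation}

\emph{Step 3: Few parameters.} With the unit vectors $e_i$ of $\R^{\Theta_1}$, put
\[
 m_\la=\abs{\xi_\la}+c_1L\eps\Bigl(\sum_i\abs{\inner{h_{e_i}}{u_\la}}^2\Bigr)^{1/2},
 \qquad q(\al)=\sum_{\la\in\La}\min\{m_\la,\al t_\la\}^2\,.
\]
Then $\abs{\inner{x+h_p}{u_\la}}\le m_\la$ for all $p\in P$, and $0\le q\le s(\norm x+L\eps\sqrt N)^2$. For $\abs c\le m$ and $t\le t'$ one has
\[
 \abs{\soft(c,t)-\soft(c,t')}^2\le(\min\{m,t'\}-\min\{m,t\})^2\le\min\{m,t'\}^2-\min\{m,t\}^2\,.
\]
For $p\ne p'$, we combine this with \eqref{eq:sep} for $\al=\al_p$ and with \eqref{eq:good} for $h_p$ and $h_{p'}$:
\[
 s^2\eps^2<\norm{\Fo_{\al_p}(x+h_{p'})-\Fo_{\al_{p'}}(x+h_{p'})}^2\le s\,\abs{q(\al_p)-q(\al_{p'})}\,.
\]
The numbers $q(\al_p)$ are thus $s\eps^2$-separated, so that
\[
 \bigl(c_1^2L/(6s)\bigr)^N\le\abs P\le1+\bigl(\norm x/\eps+L\sqrt N\bigr)^2\le N(\eps_0\eps)^{-2}\le2^N\eps^{-4}\,.
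\]
By the choice of $L$, this means $N\le c_1\gamma\log(1/\eps)$. Hence $\abs{\Theta_0}\le\gamma\log(1/\eps)$ for every finite $\Theta_0\subseteq\Theta$.
\end{proof}

\begin{corollary}[H\"older lower bounds]\label{cor:low}
Consider a multiscale DFD and $x\in\dom(\Ao)$. Suppose there are $r,c,\gamma>0$ such that
\begin{equation}\label{eq:tail}
 T_J(x;\Theta)\ge c\,2^{-rJ}\qquad\text{for all large $J$ and all $\Theta$ with }\abs\Theta\le\gamma J\,.
\end{equation}
Then $E(x,\delta)\ge c'\delta^{r/(r+a)}$ for some $c'>0$ and all small $\delta$.
\end{corollary}

\begin{proof}
Take $K$ from Theorem~\ref{thm:conv} with $\gamma/r$ in place of $\gamma$. Let $J$ be minimal with $2^{-(r+a)J}\le\delta$, and let $\eps=K^{-1}\min\{1,c/2\}2^{-rJ}$. Then $K\eps/\delta\le2^{aJ}$, and for small $\delta$ we have $\eps\le\eps_0$ and $\log(1/\eps)\le rJ$. So $E(x,\delta)<\eps$ would contradict \eqref{eq:tail}.
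\end{proof}

\subsection{Attainable rates}

All upper bounds for $E$ in Section~\ref{sec:sat} are realized by \eqref{eq:dfd} itself, with one fixed family of weights and an a-priori parameter choice.

\begin{proposition}[Direct estimate]\label{prop:up}
For every multiscale DFD there are weights $d_\la\ge1$, depending only on the scale, and parameters $\al_J\to0$ such that
\[
 \norm{\Bo^{\rm DFD}_{\al_J}(y)-x}\le C\bigl(\norm{\So_Jx}+2^{aJ}\delta+e^{-2^J}\bigr)
\]
whenever $x\in\X_0$, $J\ge\max\{1,\norm x\}$ and $\norm{y-\Ao x}\le\delta\le1$. In particular, $\norm{\So_Jx}=O(2^{-rJ})$ implies $E(x,\delta)=O(\delta^{r/(r+a)})$.
\end{proposition}

\begin{proof}
By \ref{m3} and Dini's theorem there is $\eta_J>0$ such that $(\min\{\abs{\xi_\la},\eta_J\})_{j(\la)<J}$ has $\ell^2$-norm at most $e^{-2^J}$ for all $x\in\X_0$ with $\norm x\le J$. Start with $d_0=\al_0=1$. For $J\ge1$, first choose $\al_J\le\al_{J-1}/2$ with $\al_Jd_j4^{aj}\le\eta_J$ for all $j<J$. Then choose $d_J\ge1$ with $\al_Jd_J\ge\sqrt s\,J+\norm\Vo2^{aJ}$. Set $d_\la=d_{j(\la)}$.

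For $j=j(\la)\ge J$ we have $\kappa_\la^{-1}\abs{\inner y{v_\la}}\le\al_jd_j\le\al_Jd_j4^{aj}$, so this coefficient is set to zero. For $j<J$, the thresholded coefficient differs from $\xi_\la$ by at most $2^{aJ}\abs{\inner{y-\Ao x}{v_\la}}+\min\{\abs{\xi_\la},\eta_J\}$. Applying $\So^{-1}\Uo$ proves the estimate. For the last claim take $2^{-(r+a)J}\asymp\delta$.
\end{proof}

\section{Saturation rates}\label{sec:sat}

Throughout this section $\Ao$ satisfies \ref{m1}, and the frame under discussion belongs to a DFD with $\kappa_\la=2^{-aj(\la)}$, as in Example~\ref{ex:radon}. For the compactly supported systems, \ref{m2} follows by scaling and the maps in \ref{m3} have finite rank. For the band-limited systems, \ref{m2} is immediate, and \ref{m3} holds because low-pass filtering is compact on $\X_0$.

We control exceptional sets with Nazarov's version of Tur\'an's lemma \cite{Na}: if $p$ is a trigonometric polynomial with $k$ terms and $Z\subseteq\T$ has positive measure, then the moduli of the coefficients of $p$ sum to at most $(C/\abs Z)^{k-1}\sup_Z\abs p$, with an absolute constant $C$. Tori carry the uniform probability measure, and $\hat c(\theta)=\sum_kc_ke^{-ik\cdot\theta}$.

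\begin{lemma}[Erasing coefficients]\label{lem:naz}
For every $\mu>0$ there is $C_\mu>1$ such that
\[
 \norm c^2_{\ell^2}\le C_\mu^{\abs\Theta}\Bigl(\sum_{k\notin\Theta}\abs{c_k}^2+\int_Z\abs{\hat c}^2\Bigr)
\]
for all $c\in\ell^2(\Z^n)$, all finite $\Theta\subseteq\Z^n$ and all $Z\subseteq\T^n$ with $\abs Z\ge\mu$.
\end{lemma}

\begin{proof}
Let $\Theta\neq\emptyset$, let $\sigma$ be the bracket, and let $p$ be the part of $\hat c$ with frequencies in $\Theta$. Then $\int_Z\abs p^2\le2\sigma$, so $\abs p^2\le4\sigma/\mu$ on a set $Z'$ of measure at least $\mu/2$. Choose $m\in\Z^n$ such that the integers $k\cdot m$, $k\in\Theta$, are distinct. By Fubini's theorem there is $\theta$ for which $\{t\in\T\colon\theta+tm\in Z'\}$ has measure at least $\mu/2$. Nazarov's lemma for $t\mapsto p(\theta+tm)$ gives $\sum_{k\in\Theta}\abs{c_k}\le(2C/\mu)^{\abs\Theta-1}(4\sigma/\mu)^{1/2}$.
\end{proof}

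\subsection{Compactly supported wavelet frames}

Let $\phi,\psi^1,\dots,\psi^L\in L^2(\R^n)$ be nonzero and compactly supported, and assume that
\begin{equation}\label{eq:wav}
 \phi(\cdot-k)\,,\qquad\psi^l_{j,k}=2^{jn/2}\psi^l(2^j\cdot-k)\qquad(k\in\Z^n,\ j\ge0,\ 1\le l\le L)
\end{equation}
form a frame. The translates of $\phi$ have scale zero. We assume neither tightness nor a multiresolution structure. Define
\[
 g(\omega)\coloneqq\sum_{k\in\Z^n}g_ke^{-ik\cdot\omega}\,,\qquad g_k\coloneqq\inner{\So^{-1}\phi}{\phi(\cdot-k)}\,.
\]
For a Parseval frame, $g$ is the usual autocorrelation symbol of $\phi$. Let $\Phi$ be the synthesis operator of the translates of $\phi$, let $\Wo=\So-\Phi\Phi^*$, and let $\Do f=2^{n/2}f(2\,\cdot)$. Then $\So_J=\Do^J\Wo\Do^{-J}$.

\begin{lemma}[Tail inequality]\label{lem:g}
The function $g$ is real-analytic with $0\le g\le1$ and $g(0)=1$. Moreover,
\begin{equation}\label{eq:g}
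 T_J(x)\ge\norm{\So^{-1}}^{-1}\int\bigl(1-g(2^{-J}\omega)\bigr)\abs{\hat x(\omega)}^2\,d\omega\qquad(x\in\X,\ J\ge1)\,.
\end{equation}
\end{lemma}

\begin{proof}
The operator $\So$ enlarges supports by a bounded amount. As in \cite{DMS}, the Neumann series $\So^{-1}=s^{-1}\sum_i(\id-\So/s)^i$ therefore gives
\begin{equation}\label{eq:decay}
 \norm{1_{Z}\So^{-1}1_{Z'}}\le Ce^{-c\operatorname{dist}(Z,Z')}\qquad(Z,Z'\subseteq\R^n)\,.
\end{equation}
So $g_k$ decays exponentially and $g$ is analytic. Since $\So$ commutes with integer translations, $\Phi^*\So^{-1}\Phi$ is the convolution with symbol $g$. From $\Po\coloneqq\So^{-1/2}\Phi\Phi^*\So^{-1/2}\le\id$ we get $0\le g\le1$.

Let $\Go f=\sum_kg_kf(\cdot-k)$ be the Fourier multiplier with symbol $g$ on $\X$. It commutes with $\So$ and $\Phi\Phi^*$, and
\begin{equation}\label{eq:G}
 \Phi\Phi^*\So^{-1}\Phi\Phi^*=\Go\Phi\Phi^*\,.
\end{equation}
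Thus $\Po^2=\Go\Po$. The orthogonal projection $\Qo$ onto $\overline{\ran\Po}$ commutes with $\Go$, and hence $\Po=\Go\Qo\le\Go$. It follows that
\[
 \Wo=\So^{1/2}(\id-\Po)\So^{1/2}\ge\So(\id-\Go)\ge\norm{\So^{-1}}^{-1}(\id-\Go)\,.
\]
Dilation yields \eqref{eq:g}. Letting $J\to\infty$ in \eqref{eq:g} shows that $g(0)=1$.
\end{proof}

\begin{theorem}[Saturation for wavelet frames]\label{thm:wav}
Let $r\in\{2,4,6,\dots\}\cup\{\infty\}$ be the order of the zero of $1-g$ at the origin.
\begin{enumerate}
\item \textsc{Dichotomy:} There is a nonzero sparse $x\in\X$ if and only if $r=\infty$. This happens if and only if $\phi$ is not in the closed span of the other frame elements.
\item \textsc{Lower bound:} If $r<\infty$, then every nonzero $x\in\dom(\Ao)$ satisfies
\[
 E(x,\delta)\ge c\,\delta^{r/(r+a)}\qquad\text{for all small }\delta\,.
\]
\item \textsc{Sharpness:} If $r<\infty$ and $0<\vartheta(\delta)\to\infty$ as $\delta\to0$, then all $x$ in a residual subset of $\X_0$ satisfy
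\[
 \liminf_{\delta\to0}\frac{E(x,\delta)}{\vartheta(\delta)\,\delta^{r/(r+a)}}=0\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a): If $r=\infty$, then $g\equiv1$ and $g_0=1$. For $x=\So^{-1}\phi$ we get
\[
 \sum_\la\abs{\xi_\la}^2=\inner{\So x}x=1=\abs{\inner x\phi}^2\,.
\]
So $x$ is orthogonal to all other frame elements, but not to $\phi$.

If $r<\infty$, then $2^{rJ}(1-g(2^{-J}\omega))$ converges to a nonzero polynomial, which is positive almost everywhere. Given $x\ne0$, fix $R$ such that $\hat x$ does not vanish identically on $\{\abs\omega\le R\}$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
 \int_{\abs\omega\le R}\bigl(1-g(2^{-J}\omega)\bigr)\abs{\hat x}^2\,d\omega\ge c\,2^{-rJ}\qquad\text{for large }J\,.
\end{equation}
By \eqref{eq:g}, $x$ is not sparse. In particular, the frame elements other than $\phi$ are complete.

(b): We verify \eqref{eq:tail}. We use the following standard fact. If $\hat x$ is multiplied by $p(2^{-j}\cdot)$, with $p$ bounded and $2\pi\Z^n$-periodic, then the Fourier series of $(\inner x{u(\cdot-2^{-j}k)})_k$ is multiplied by $p$.

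Since $g<1$ almost everywhere, there is $c_2>0$ such that the periodic set
\[
 Z=\{\theta\colon 1-g(\theta/2+\pi m)\ge c_2\text{ for all }m\in\Z^n\}
\]
has positive measure. Let $\xi^{j,l}=(\inner x{\psi^l_{j,k}})_k$. The above fact and \eqref{eq:g} give
\[
 \int_Z\abs{\widehat{\xi^{j,l}}}^2\le s\int_{2^jZ}\abs{\hat x}^2\,d\omega\le C\,T_{j+1}(x)\,.
\]
Let $\Theta\subseteq\La_J$ be finite. Let $k_j$ be the number of its elements at scale $j$, and let $\sigma_j$ be the sum of $\abs{\xi_\la}^2$ over the other indices of that scale. We apply Lemma~\ref{lem:naz} to each sequence $\xi^{j,l}$ that meets $\Theta$. This gives a constant $C_0>1$ with
\[
 T_j(x)\le C_0^{k_j}\bigl(\sigma_j+T_{j+1}(x)\bigr)\qquad(j\ge J)\,,
\]
which is an identity if $k_j=0$. Iterating over $j$ yields
\begin{equation}\label{eq:robust}
 T_J(x)\le C_0^{\abs\Theta}\,T_J(x;\Theta)\,.
\end{equation}

To remove the factor $C_0^{\abs\Theta}$, let $x_J$ arise from $x$ by restricting $\hat x$ to $\{\abs\omega\le R\}+2\pi2^J\Z^n$. The set $\La_J$ splits into orbits under translation by $2^{-J}\Z^n$. On each orbit, passing from $x$ to $x_J$ multiplies the Fourier series of the coefficients by the indicator function of a ball of radius $2^{-J}R$. This operation is an orthogonal projection on $\ell^2(\La_J)$, and it maps each unit coordinate vector to a vector of norm at most $C2^{-nJ/2}$. With \eqref{eq:robust} we obtain
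\begin{align*}
 T_J(x_J)^{1/2}&\le T_J(x;\Theta)^{1/2}+C2^{-nJ/2}\sum_{\la\in\Theta}\abs{\xi_\la}\\
 &\le\Bigl(1+C\bigl(2^{-nJ}\abs\Theta\,C_0^{\abs\Theta}\bigr)^{1/2}\Bigr)T_J(x;\Theta)^{1/2}\,.
\end{align*}
Fix $\gamma>0$ with $C_0^\gamma<2^n$. For $\abs\Theta\le\gamma J$ and large $J$, the bracket is at most two. On the other hand, $T_J(x_J)\ge c2^{-rJ}$ by \eqref{eq:g} and \eqref{eq:fatou}. This proves \eqref{eq:tail}, and Corollary~\ref{cor:low} applies.

(c): For $f\in C_c^\infty(B_1)$ put $f_J=\Do^J\So^{-1}\Phi\Phi^*\Do^{-J}f$. Then $\norm{f-f_J}\le\norm{\So^{-1}}\norm{\So_Jf}\to0$. By \eqref{eq:G} we have $\Wo\So^{-1}\Phi\Phi^*=\Phi\Phi^*(\id-\Go)$, and therefore
\[
 \norm{\So_Jf_J}\le s\,\norm{(1-g(2^{-J}\cdot))\hat f}\le C_f2^{-rJ}\,.
\]
By \eqref{eq:decay}, the part of $f_J$ outside $B_1$ has norm $O(e^{-c2^J})$. So both properties persist for $1_{B_1}f_J\in\X_0$. With $\delta_J=2^{-(r+a)J}$, the open sets
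\[
 \{x\in\X_0\colon\norm{\So_Jx}<\vartheta(\delta_J)^{1/2}2^{-rJ}\text{ for some }J\ge J_0\}\,,\qquad J_0=1,2,\dots,
\]
are thus dense. For $x$ in their intersection, Proposition~\ref{prop:up} gives $E(x,\delta_J)\le C\vartheta(\delta_J)^{1/2}\delta_J^{r/(r+a)}$ for infinitely many $J$.
\end{proof}

For a Parseval frame, $r<\infty$ simply means $\norm\phi<1$. If $r=\infty$, the sparse signal $\So^{-1}\phi$ is recovered at the linear rate as soon as it lies in $\dom(\Ao)$. This is so for bounded operators and, by \eqref{eq:decay}, for the Radon transform.

\begin{example}[B-spline framelets]\label{ex:spline}
Let $\psi_0$ be the cardinal B-spline of order $N\ge2$ and let
\[
 \hat\psi_l(2\omega)=\tbinom Nl^{1/2}\,2^{-N}(1+e^{-i\omega})^{N-l}(1-e^{-i\omega})^l\,\hat\psi_0(\omega)\,,\qquad1\le l\le N\,.
\]
The tensor products of these functions generate a Parseval frame \eqref{eq:wav} with $\phi=\psi_0\otimes\dots\otimes\psi_0$ \cite{RS}. Here $g_k\ge0$, and $g_k>0$ for some $k\ne0$. Hence $1-g=\sum_kg_k(1-\cos k\cdot\omega)$ has order $r=2$. The local operator $\Wo=\id-\Phi\Phi^*$ annihilates affine functions, so the Bramble--Hilbert lemma gives $\norm{\So_Jx}\le C4^{-J}\norm x_{H^2}$, cf.\ \cite{DHRS}. By Theorem~\ref{thm:wav} and Proposition~\ref{prop:up},
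\[
 E(x,\delta)\asymp\delta^{2/(2+a)}\qquad\text{for every nonzero }x\in\X_0\cap H^2(\R^n)\,,
\]
and no nonzero signal does better.
\end{example}

\begin{remark}[Source conditions]\label{rem:source}
In \cite{EFLSH}, the rate $\delta^{\mu/(\mu+1)}$ is derived from the condition $(\kappa_\la^{-\mu}\xi_\la)_\la\in\ell^2$. This condition implies $T_J(x)=o(2^{-2a\mu J})$. By \eqref{eq:g} and \eqref{eq:fatou}, it therefore holds only for $x=0$ once $\mu\ge r/(2a)$. The exponents it can certify are smaller than $r/(r+2a)$. The gain up to $r/(r+a)$ comes from cancellation in the synthesis.
\end{remark}

\subsection{Compactly supported shearlet frames}

Let $n=2$ and $\Gamma=\tau_1\Z\times\tau_2\Z$ with $\tau_1,\tau_2>0$. For an invertible matrix $M$ and $k\in\Gamma$, write $\psi_{M,k}=\abs{\det M}^{1/2}\psi(M\cdot-k)$. A cone-adapted shearlet system \cite{KKL} consists of lattice translates of a scaling function, the functions $\psi_{M,k}$ with
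\[
 M=\begin{pmatrix}2^j&l\,2^{j/2}\\0&2^{j/2}\end{pmatrix},\qquad j\ge0\,,\quad l\in\Z\,,\quad\abs l\le\lceil2^{j/2}\rceil\,,
\]
and the same functions with the two variables interchanged. We assume that the generators have compact support and that, for some integer $\nu\ge1$,
\begin{equation}\label{eq:diff}
 \hat\psi(\omega)=(1-e^{-i\tau_1\omega_1})^\nu\hat\beta(\omega)\,,\qquad
 \beta\in L^2\text{ compactly supported},\quad\hat\beta(0)\ne0\,.
\end{equation}
This covers separable generators built from scaling functions and a finite high-pass filter with $\nu$ vanishing moments, as in \cite{KKL}, whenever the step of the filter is an integer multiple of $\tau_1$. We write $\nabla_jf=f-f(\cdot-\tau_12^{-j}e_1)$.

\begin{lemma}[Lower bound at one scale]\label{lem:diff}
Let \eqref{eq:diff} hold and $0\ne x\in L^2(\R^2)$. There is $c>0$ such that, whenever $Me_1=2^je_1$ and $\norm{M^{-1}}\le c$,
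\[
 \sum_{k\in\Gamma}\abs{\inner x{\psi_{M,k}}}\ge c\,2^{-\nu j}\abs{\det M}^{1/2}
 \qquad\text{and}\qquad
 \sum_{k\in\Gamma}\abs{\inner x{\psi_{M,k}}}^2\ge c\,4^{-\nu j}\,.
\]
\end{lemma}

\begin{proof}
Since $\omega_1^\nu\hat x\ne0$, there is $\chi\in C_c^\infty$ with $\inner x{\partial_1^\nu\chi}\ne0$. Summation by parts gives
\[
 f_M\coloneqq2^{\nu j}\sum_k\chi(M^{-1}k)\,\psi(M\cdot-k)=\sum_k(2^{\nu j}\nabla_j^\nu\chi)(M^{-1}k)\,\beta(M\cdot-k)\,.
\]
As $\norm{M^{-1}}\to0$, we have $j\to\infty$ and $2^{\nu j}\nabla_j^\nu\chi\to\tau_1^\nu\partial_1^\nu\chi$ uniformly. Both sums have $O(\abs{\det M})$ nonzero terms. The second expression therefore shows that $f_M$ is bounded in $L^2$. Testing it against $C_c(\R^2)$ gives Riemann sums, so $f_M$ converges weakly to $\tau_1^\nu(\tau_1\tau_2)^{-1}(\int\beta)\,\partial_1^\nu\chi$. For small $\norm{M^{-1}}$ it follows that
\[
 0<c\le\abs{\inner x{f_M}}\le2^{\nu j}\abs{\det M}^{-1/2}\sum_k\abs{\chi(M^{-1}k)}\,\abs{\inner x{\psi_{M,k}}}\,.
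\]
The two claims follow from the boundedness of $\chi$ and from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}[Saturation for shearlet frames]\label{thm:shear}
Let \eqref{eq:diff} hold and put $r=2\nu-1/2$. Every nonzero $x\in\dom(\Ao)$ satisfies $E(x,\delta)\ge c\,\delta^{r/(r+a)}$ for all small $\delta$. Every $x\in\X_0\cap H^{2\nu}(\R^2)$ satisfies $E(x,\delta)=O(\delta^{r/(r+a)})$.
\end{theorem}

\begin{proof}
The matrices of scale $J$ satisfy $\norm{M^{-1}}\le C2^{-J/2}$. If $\abs\Theta\le J$ and $J$ is large, then at least $2^{J/2}$ of them have no index in $\Theta$. Lemma~\ref{lem:diff} gives $T_J(x;\Theta)\ge c2^{-rJ}$, and Corollary~\ref{cor:low} yields the lower bound.

Let $\Qo_M=\sum_k\inner\cdot{\beta_{M,k}}\beta_{M,k}$. Its norm does not depend on $M$, and it commutes with $\nabla_j$. Since $\psi_{M,k}=\nabla_j^\nu\beta_{M,k}$, we have
\[
 \Bigl\|\sum_k\inner x{\psi_{M,k}}\psi_{M,k}\Bigr\|=\norm{\Qo_M(\nabla_j\nabla_j^*)^\nu x}\le C4^{-\nu j}\norm x_{H^{2\nu}}\,.
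\]
The same holds with the variables interchanged. Summing over the $O(2^{j/2})$ shears and over $j\ge J$ gives $\norm{\So_Jx}=O(2^{-rJ})$, and Proposition~\ref{prop:up} applies.
\end{proof}

\subsection{Curvelets and band-limited shearlets}

We now consider frames with the following properties, for some $b\ge1$ and $\mu>0$.

\begin{framed}
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item\label{c1} $(u_\la)_\la$ is a Parseval frame of $L^2(\R^n)$ with $\inf_\la\norm{u_\la}>0$.
\item\label{c2} On $\supp\hat u_\la$ one has $\abs\omega\le b2^{j(\la)}$, and also $\abs\omega\ge2^{j(\la)}/b$ if $j(\la)\ge1$.
\item\label{c3} Each scale $j\ge1$ splits into blocks $\{\psi(\cdot-t)\colon t\in\Gamma\}$, where $\Gamma$ is a lattice and $\abs{\supp\hat\psi}\le(1-\mu)(2\pi)^n/\operatorname{vol}(\R^n/\Gamma)$.
\end{enumerate}
\end{framed}

These conditions hold for the curvelets of \cite{CD04} and the shearlets of \cite{GL}, with scales counted in octaves. Their wedge-shaped windows leave a fixed fraction of a period cell empty.

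\begin{theorem}[Integral test]\label{thm:band}
Assume \ref{c1}--\ref{c3}, let $\Omega\colon[1,\infty)\to[1,\infty)$ be nondecreasing, and consider the rate
\begin{equation}\label{eq:rate}
 E(x,\delta)=O\bigl(\delta\,\Omega(\log(1/\delta))^a\bigr)\,.
\end{equation}
\begin{enumerate}
\item If $\int_1^\infty dt/\Omega(t)<\infty$, then \eqref{eq:rate} holds on a dense subset of $\X_0$.
\item If $\int_1^\infty dt/\Omega(t)=\infty$, then $x=0$ is the only element of $\X_0$ that satisfies \eqref{eq:rate}.
\end{enumerate}
\end{theorem}

\begin{proof}
By \ref{c1} and \ref{c2},
\begin{equation}\label{eq:band}
 \norm{\So_Jx}\le\norm{\Pi_{2^J/b}\,x}\qquad\text{and}\qquad\norm{\Pi_{b2^J}x}^2\le T_J(x)\,.
\end{equation}

(a): We use Ingham's construction \cite{In}. Let $x$ be the convolution of $f\in C_c(B_1)$ with the uniform distributions on all the cubes $[-\eta/\Omega(k),\eta/\Omega(k)]^n$, $k\ge1$. The side lengths are summable, so $x\in\X_0$ for small $\eta$, and $x\to f$ as $\eta\to0$. For $\abs\omega\ge\rho_k\coloneqq e\sqrt n\,\Omega(k)/\eta$, each of the first $k$ characteristic functions has modulus at most $1/e$. Hence $\norm{\Pi_{\rho_k}x}\le e^{-k}\norm f$.

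Take $k=\lfloor\log(1/\delta)\rfloor$ and $J$ minimal with $2^J\ge b\rho_k$. Convergence of the integral implies $\Omega(k)/k\to\infty$, so $2^J\ge k$ for small $\delta$. Now \eqref{eq:rate} follows from \eqref{eq:band} and Proposition~\ref{prop:up}.

(b): On a block, the Fourier series of the coefficients of $x$ is a multiple of the periodization of $\hat x\overline{\hat\psi}$. By \ref{c3} it vanishes on a set of measure at least $\mu$. Lemma~\ref{lem:naz} therefore gives $T_J(x)\le C_\mu^{\abs\Theta}T_J(x;\Theta)$. With $\gamma=1/(2\log C_\mu)$, the conclusion of Theorem~\ref{thm:conv} becomes $T_J(x)\le K\sqrt\eps$.

Suppose that $0\ne x\in\X_0$ satisfies $E(x,\delta)<\eps\coloneqq C\delta\,\Omega(\log(1/\delta))^a$ for small $\delta$. The function $m(\rho)=\log(\norm x/\norm{\Pi_\rho x})$ is nonnegative and nondecreasing. Let $I$ be the set of all $k\ge k_0$ with $\Omega(2^k)\le4^k$, where $k_0$ is large. The remaining indices contribute a finite amount to the divergent series $\sum_k2^k/\Omega(2^k)$, so the sum over $I$ diverges.

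For $k\in I$ and $\delta=e^{-2^k}$ we have $\eps\le\sqrt\delta$. Take $J\ge1$ minimal with $2^{aJ}\ge K\eps/\delta$. Then $b2^J\le R_k\coloneqq C'\Omega(2^k)$, and \eqref{eq:band} gives $\norm{\Pi_{R_k}x}^2\le K\delta^{1/4}$. Thus $m(R_k)\ge2^k/10$ for $k\in I$. Consequently,
\begin{equation}\label{eq:div}
 m(\rho)\ge\frac1{20}\sum_{k\in I,\ R_k\le\rho}2^k\,,\qquad
 \int_1^\infty\frac{m(\rho)}{\rho^2}\,d\rho\ge\frac1{20}\sum_{k\in I}\frac{2^k}{R_k}=\infty\,.
\end{equation}

Choose $\chi\in L^2(\R^{n-1})$ such that $f(t)=\int x(t,t')\chi(t')\,dt'$ is nonzero; for $n=1$ take $f=x$. Then $\norm{\hat f}_{L^2(i,i+1)}\le Ce^{-m(i)}$ for integers $i\ge1$. By Jensen's inequality, $m(i)\le C+\int_i^{i+1}\abs{\log\abs{\hat f}}\,d\omega$. Since $f$ has compact support, the Paley--Wiener theorem \cite[Theorem XII]{PW} gives $\int\abs{\log\abs{\hat f}}(1+\omega^2)^{-1}d\omega<\infty$. So $\sum_im(i)/i^2<\infty$, which contradicts \eqref{eq:div}.
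\end{proof}

Here the obstruction is the compact support of the signal. Redundancy enters only through \ref{c3}, which is not needed for $E_1$. The test for $E_1$ therefore also holds for Meyer's orthonormal wavelets.

\section{Comparison with $\ell^1$-regularization}\label{sec:l1}

Recall that analysis regularization minimizes $\frac12\norm{\Ao f-y}^2+\al\sum_\la d_\la\abs{\inner f{u_\la}}$. Synthesis regularization returns $\Uo\zeta$, where $\zeta$ minimizes $\frac12\norm{\Ao\Uo\zeta-y}^2+\al\sum_\la d_\la\abs{\zeta_\la}$. As in \cite{FH}, both use weights with $\inf_\la d_\la>0$. The rate theorems for these two methods and for DFD thresholding look alike, but the rates that actually occur can all differ.

\begin{theorem}[Separation of the three methods]\label{thm:three}
Let $\Ao$ be the Radon transform and let $(u_\la)_\la$ be the B-spline framelets of order $N\ge2$ on $\R^2$.
\begin{enumerate}
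\item \textsc{Analysis:} The minimizer is zero for all data, weights and parameters.
\item \textsc{DFD thresholding:} Every nonzero $x\in\dom(\Ao)$ satisfies $E(x,\delta)\ge c\,\delta^{4/5}$ for small $\delta$, and this rate is attained on $\X_0\cap H^2(\R^2)$.
\item \textsc{Synthesis:} For $d_\la=1$ and $\al=\delta$, the error is $O(\delta)$ for all $x$ in a dense subset of $L^2(\R^2)$.
\end{enumerate}
\end{theorem}

Part (a) reflects the relation between single framelet scales and total variation \cite{CDOS}. Part (c) uses the standard source condition argument of \cite{BO,GHS}.

\begin{proof}
(a): The generator $\psi_1\otimes\psi_0$ satisfies \eqref{eq:diff} with $\nu=1$ and $\Gamma=\Z^2$, because $(1+e^{-i\omega/2})(1-e^{-i\omega/2})=1-e^{-i\omega}$. Let $f\ne0$. By Lemma~\ref{lem:diff} with $M=2^j\id$, each large scale contributes at least $c>0$ to $\sum_\la\abs{\inner f{u_\la}}$. So the penalty is finite only at $f=0$.

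(b): This follows from Examples~\ref{ex:radon} and~\ref{ex:spline}.

(c): The family $(\Ao u_\la)_\la$ is bounded, since $\norm{\Ao h}\le C(\norm h_{L^1}+\norm h_{L^2})$. It is weakly null, since $\dom(\Ao^*)$ is dense. Hence $\Ko=\Ao\Uo\colon\ell^1\to\Y$ is bounded and weak$^*$-to-weak continuous, and minimizers exist.

Fix a finite sequence $\zeta^*$, and let $\zeta^t$ be a minimizer for the data $\Ko\zeta^*$ and the parameter $t>0$. As $t\to0$, a subsequence converges weak$^*$ to some $\zeta^0$ with $\Ko\zeta^0=\Ko\zeta^*$. Since $\norm{\zeta^t}_1\le\norm{\zeta^0}_1$, it converges in norm. As $\Ao$ is injective, $\Uo\zeta^0=\Uo\zeta^*$. The signals $x=\Uo\zeta^t$ therefore form a dense set.

Fix such a signal. By optimality, $\eta=\Ko(\zeta^*-\zeta^t)/t$ satisfies $\abs{\inner{\Ao u_\la}\eta}\le1$ for all $\la$ and $\re\inner{\Ko\zeta^t}\eta=\norm{\zeta^t}_1$. The set $I=\{\la\colon\abs{\inner{\Ao u_\la}\eta}>1/2\}$ is finite and contains the support of $\zeta^t$. Let $\zeta$ be a minimizer for data $y$ with $\norm{y-\Ao x}\le\delta$ and $\al=\delta$. Comparison with $\zeta^t$ gives
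\[
 \frac12\norm{\Ko\zeta-y}^2+\frac\delta2\sum_{\la\notin I}\abs{\zeta_\la}
 \le\frac{\delta^2}2+\delta\norm\eta\bigl(\norm{\Ko\zeta-y}+\delta\bigr)\,.
\]
So $\norm{\Ko\zeta-y}$ and $\sum_{\la\notin I}\abs{\zeta_\la}$ are $O(\delta)$. Because $\Ao$ is bounded below on the finite-dimensional span of $(u_\la)_{\la\in I}$, it follows that $\norm{\Uo\zeta-x}=O(\delta)$.
\end{proof}

\section{Conclusion}

For the redundant wavelet, shearlet and curvelet frames studied here, DFD thresholding does not recover any nonzero signal in $\X_0$ at the linear rate. Compactly supported systems saturate at a H\"older rate, and band-limited systems miss the linear rate by a logarithmic factor that is described by an integral test. No choice of weights or parameter rule removes these limits.

Our lower bounds concern deterministic noise and rely on the canonical dual frame; other dual frames are not covered. For a general wavelet frame, Theorem~\ref{thm:wav} gives the best lower bound valid for all small $\delta$, but shows its sharpness only along a sequence of noise levels. For spline framelets and for the shearlet and curvelet frames, the upper bounds hold for all small $\delta$.

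\end{document}
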